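# A Note on the Number of Feasible Points Needed to Improve the Two-Point Error Bound for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas bounded the optimal value of a convex program by means of one feasible and one infeasible point. We determine the worst-case gain when the feasible point may be any convex combination of points stored in advance. For Euclidean projection on a convex body in $\mathbb R^n$ lying between concentric balls with ratio of radii $\kappa$, one stored point gives the distance to within the factor $\kappa$. We show that every smaller fixed factor needs at least exponentially many points in $n$, and we find the exact exponent whenever the number is finite. For $n\ge3$ and $\kappa\ge\sqrt2$, no finite number guarantees the factor $\kappa^2/(2\sqrt{\kappa^2-1})$. For convex subsets of the unit ball in fixed dimension $n\ge2$, additive error $\delta$ needs on the order of $\delta^{-(n-2)/2}$ points, and in the plane three points give the exact distance. We also find the sharp orders for families of norms and for linear costs. Our lower bounds apply to every estimate deduced from the same data by convexity. The matching upper bounds assume affine constraints or an exact line search.

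**Keywords:** convex programming, error bounds, Slater condition, radial projection, polytope approximation

## 1. Introduction

Let $f,g_1,\dots,g_r$ be real-valued convex functions on $\mathbb R^n$, $n\ge2$, and let $f^*$ be the optimal value of the program

$$\text{minimize } f(x)\quad\text{subject to}\quad g_j(x)\le0,\quad j=1,\dots,r. \tag{1}$$

We write $g=(g_1,\dots,g_r)$ and denote the feasible set by $S$. The inner product is $u'x$, the Euclidean norm is $\|x\|$, and $B(t)=\{x\mid\|x\|\le t\}$. The following normalization is in force throughout.

**Assumption 1.** The set $S$ is nonempty and contained in $B(1)$.

Given a feasible $x_F$ and an infeasible $y$, Bertsekas [1, Proposition 2] obtains the bound

$$f^*\le(1-\lambda)f(y)+\lambda f(x_F),\qquad \lambda=\frac{\Gamma}{\Gamma+1},\qquad \Gamma=\inf\{\gamma\ge0\mid g(y)\le-\gamma g(x_F)\}, \tag{2}$$

where $\lambda=1$ if $\Gamma=\infty$. We treat two kinds of cost: a norm of $x-y$, and a linear function with $f(y)\le f^*$. For both, the right-hand side of (2) is the cost of the feasible point $(1-\lambda)y+\lambda x_F$.

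We ask how far (2) can be improved with more feasible points. A nonempty finite set $F\subset S$ is stored, with full knowledge of $S$, before $y$ and $f$ are given. Afterwards the best $x_F\in\operatorname{Conv}(F)$ is used. The resulting bound is never below

$$U_F(y)=\min\{f(z)\mid z\in S\cap\operatorname{Conv}(F\cup\{y\})\}. \tag{3}$$

It equals $U_F(y)$ if the $g_j$ are affine, because $(1-\lambda)y+\lambda x_F$ is then the first feasible point on the segment from $y$ to $x_F$. For nonlinear $g_j$, equality holds if that first point is located by an exact line search. We therefore state our results for $U_F$, which depends on the constraints only through $S$.

The first result concerns the cost $f(x)=\|x-y\|$, for which $f^*$ is the distance $d(y)$ from $y$ to $S$.

**Proposition 1.** *Let $\kappa>1$ and $\rho\ge1$, and put $\alpha=\arcsin(1/\kappa)$ and $\omega=\arcsin(1/\rho)$. Let $N_1$ be the least $N$, possibly $\infty$, such that every closed convex $S$ with $B(1/\kappa)\subset S\subset B(1)$ contains a set $F$ of at most $N$ points satisfying*

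$$U_F(y)\le\rho\,d(y),\qquad\forall y\notin S. \tag{4}$$

(a) *If $\omega\le\alpha$, then $N_1=1$.*

(b) *If $\alpha<\omega<2\alpha$, then $N_1$ is finite, and for fixed $\kappa$ and $\rho$,*

$$\lim_{n\to\infty}N_1^{1/n}=\frac1{\sqrt{1-\kappa^2\sin^2(\omega-\alpha)}}. \tag{5}$$

(c) *If $\omega\ge2\alpha$ and $n\ge3$, then $N_1=\infty$. If moreover $\omega>2\alpha$, and a term $\delta\in(0,1]$ is added to the right-hand side of (4), then the least number of points has order $\delta^{-(n-2)/2}$, with constants depending on $n,\kappa,\rho$.*

Part (a) is the familiar guarantee for a single point. By (b), no fixed improvement of it is possible with subexponentially many points. For example, when $\kappa$ is large and $\rho=2\kappa/3$, the limit (5) is close to $\sqrt{4/3}$. The condition $\omega\ge2\alpha$ means that $\kappa\ge\sqrt2$ and $\rho\le\kappa^2/(2\sqrt{\kappa^2-1})$. Thus, for $n\ge3$, finitely many points can never halve the guarantee.

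An additive tolerance removes the dependence on $\kappa$. Below, $\asymp$ means equality up to positive factors that depend only on $n$.

**Proposition 2.** *Let $E\ge1$, $\rho\ge1$ and $0<\delta\le1$. Let $N_2$ be the least $N$ such that every nonempty closed convex $S\subset B(1)$ contains a set $F$ of at most $N$ points with*

$$U_F(y)\le\rho f^*+\delta$$

*for all $y\notin S$ and all costs $f(x)=\nu(x-y)$, where $\nu$ is any norm with $\|x\|/E\le\nu(x)\le\|x\|$. Then*

$$N_2\asymp\min\{1+E/\rho,\ \delta^{-1/2}\}\ \delta^{-(n-2)/2}. \tag{6}$$

For the Euclidean norm ($E=1$), the order is $\delta^{-(n-2)/2}$ whatever the value of $\rho$. Allowing a large factor is no cheaper in order than requiring the factor 1.

**Proposition 3.** *Let $D>0$ and $0<\delta\le1$. Define $N_3$ in the same way, with the requirement that $U_F(y)\le f^*+\delta$ whenever $f$ is linear with gradient of norm 1, and $y\notin S$ satisfies $f(y)\le f^*$ and lies within distance $D$ of an optimal solution. Then*

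$$N_3\asymp\min\{1+D/\delta,\ \delta^{-1/2}\}\ \delta^{-(n-2)/2}. \tag{7}$$

The lower bounds in (6) and (7) are attained by polytopes with nonempty interior. These orders are therefore sharp for the formula (2) itself, on finite linear systems that satisfy the Slater condition.

In the plane, Euclidean projection needs no tolerance at all.

**Proposition 4.** *Let $n=2$ and $f(x)=\|x-y\|$. Every nonempty compact convex $S$ contains a set $F$ of at most three points with $U_F(y)=d(y)$ for all $y\notin S$. Two points do not always suffice.*

Propositions 1–4 are proved in Section 3.

## 2. Relations to existing bounds

Estimates of $d(y)$ from a single Slater point go back to Robinson [9]. Mangasarian [6] gave a relative form, which (2) sharpens. To obtain global bounds of Hoffman's type, both [6] and [1] let the Slater point vary from one point to another, with no limit on the number used. Our results measure how large such a family must be to approximate the distance itself. They use a feature of [1] that is absent from [6], namely that $x_F$ may lie on the boundary of $S$. In Proposition 4, for instance, the vertices of an equilateral triangle have to be stored.

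Much of the later work on error bounds compares $d(y)$ with a power of the constraint violation; see [12] for recent results. Moving from an infeasible point toward an interior point is also the basic step of Renegar's radial method [8], of gauge projections [7], and of bisection projection [5]. The line search on one such segment was studied by Gross and Johnson [4]. We know of no earlier matching upper and lower bounds on the number of stored points.

The natural benchmark is polytope approximation. If $y$ is left out of the convex hull in (3), then additive error $\delta$ requires $\operatorname{Conv}(F)$ to be within Hausdorff distance $\delta$ of $S$. By Bronshtein and Ivanov [2] (see also Dudley [3]), $O(\delta^{-(n-1)/2})$ points suffice for this, and a ball requires that many. Proposition 2 shows that, for Euclidean projection, the infeasible point is worth exactly one dimension. Proposition 3 shows that, for linear costs, it lowers the order as $\delta\to0$ precisely when $D=o(\sqrt\delta)$.

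Our lower bounds cannot be avoided by replacing (2) with a better formula.

**Proposition 5.** *Let $Q=\operatorname{Conv}(F\cup\{y\})$. Suppose that a number $b$ bounds from above the optimal value of every convex program with cost $f$ whose constraint functions agree with $g$ on $Q$. Then $b\ge U_F(y)$.*

**Proof:** The convex functions $g_j(x)+k\operatorname{dist}(x,Q)$ agree with $g_j$ on $Q$. As $k\to\infty$, their compact feasible sets decrease to $S\cap Q$, so the optimal values increase to $U_F(y)$. □

The upper bounds have two limitations. First, they count stored points. The best $x_F$ depends on $y$, and we make no claim about the work of finding it. Second, the line search is needed for nonlinear constraints. For $g(x)=\max\{\|x\|-1,-s\}$ and fixed $y$, the weight $\lambda$ in (2) tends to 1 uniformly in $x_F$ as $s\downarrow0$, so the formula alone gains nothing from $y$ in the limit.

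## 3. Proof of Propositions 1–4

We write $P=\operatorname{Conv}(F)$ and $Q=\operatorname{Conv}(F\cup\{y\})$, and denote the coordinate vectors by $e_1,\dots,e_n$. A vector $u$ is *normal* to a convex set $C$ at $x\in C$ if $u'(z-x)\le0$ for all $z\in C$. We use three standard facts.

**(F1)** Fix $0<\theta<1$. For a unit vector $b$, let $\mu_n(\theta)$ be the normalized measure of the cap $\{w\mid\|w\|=1,\ b'w\ge\theta\}$. Then $\mu_n(\theta)^{1/n}\to\sqrt{1-\theta^2}$. The unit sphere can be covered by $M_n$ such caps with $M_n^{1/n}\to1/\sqrt{1-\theta^2}$ [10, 11].

**(F2)** For $k\ge1$ and $0<\varepsilon\le1$, every nonempty closed convex subset of the unit ball of $\mathbb R^k$ contains at most $C_k\varepsilon^{-(k-1)/2}$ points whose convex hull is within Hausdorff distance $\varepsilon$ of the set [2].¹

**(F3)** For $0<s\le1$, the unit sphere of $\mathbb R^{n-1}$ contains at least $c_ns^{-(n-2)}$ points at mutual distances at least $s$, where $c_n>0$.

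We also use the usual cap-counting argument. Suppose that $V$ consists of unit vectors at mutual distances at least $3\sqrt\tau$, and that $|F|<|V|$. Then some $v\in V$ satisfies

$$v'p\le1-\tau,\qquad\forall p\in P. \tag{8}$$

Indeed, a point $p\in B(1)$ with $v'p>1-\tau$ lies within $\sqrt{2\tau}$ of $v$. Hence each point of $F$ violates (8) for at most one $v$.

### 3.1. Upper bounds in Proposition 1

In part (a) we may assume that $\rho=\kappa$. Thus, in both (a) and (b), the angle $\beta=\omega-\alpha$ lies in $[0,\alpha)$.

If $\beta=0$, take $F=\{0\}$. Otherwise apply (F1) with $\theta=\kappa\sin\beta$, and let $F$ consist of the centers of the covering caps, multiplied by $1/\kappa$. In either case $F\subset S$ and $B(\sin\beta)\subset P$, and $F$ has the required size.

Let $y\notin S$, let $z$ be its projection on $S\cap Q$, and put $U=\|y-z\|$. Since $Q$ contains the interior point $0$ of $S$, the sum rule for normal cones gives

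$$y-z=a+b,$$

with $a$ normal to $S$ at $z$ and $b$ normal to $Q$ at $z$. As $y\in Q$, we have $b'(y-z)\le0$. Hence

$$U^2\le a'(y-z)\le\|a\|\,d(y). \tag{9}$$

The balls contained in $S$ and $Q$ give $a'z\ge\|a\|\sin\alpha$ and $b'z\ge\|b\|\sin\beta$. By (9), $a\ne0$, so $0<\|z\|\le1$. The angle between $a$ and $z$ is therefore at most $\pi/2-\alpha$. If $b\ne0$, the angle between $b$ and $z$ is at most $\pi/2-\beta$. It follows that $a'b\ge-\|a\|\|b\|\cos\omega$, and so

$$U=\|a+b\|\ge\|a\|\sin\omega=\|a\|/\rho.$$

Together with (9), this proves (4).

### 3.2. Lower bounds in Proposition 1

The obstruction is a narrow wedge that contains $P$ and has one face supporting $S$.

**Lemma 1.** *Let $v\in S\setminus P$, and let $u,w$ be unit vectors with $u'w=-\cos\psi$, where $0<\psi<\pi/2$. Suppose that $u$ is normal to $S$ at $v$, and that $w'(p-v)\le0$ for all $p\in P$. Then for $y=v+\eta u$, $\eta>0$, and the Euclidean cost, we have $d(y)=\eta$ and*

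$$\frac1{U_F(y)}\le\frac{\sin\psi}{\eta}+\frac1{\operatorname{dist}(v,P)}. \tag{10}$$

*In particular, (4) fails if $\psi<\omega$.*

**Proof:** The projection of $y$ on $S$ is $v$, so $d(y)=\eta$. Let $z=(1-\lambda)y+\lambda p\in S$, where $p\in P$ and $0\le\lambda\le1$. Then

$$u'(y-z)\ge\eta,\qquad w'(y-z)=\lambda w'(y-p)\ge-\lambda\eta\cos\psi.$$

The vector $u+w\cos\psi$ has norm $\sin\psi$, so $\|y-z\|\sin\psi\ge(1-\lambda)\eta$. Also,

$$\|y-z\|=\lambda\|y-p\|\ge\lambda\|v-p\|\ge\lambda\operatorname{dist}(v,P).$$

Adding the resulting bounds on $1-\lambda$ and $\lambda$ gives (10). The last assertion follows by letting $\eta\downarrow0$. □

For $2\le k\le n-1$, let $L_k$ be the span of $e_1,\dots,e_k$, and take

$$S=\operatorname{Conv}\bigl(B(1/\kappa)\cup(B(1)\cap L_k)\bigr).$$

Let $F\subset S$ be finite. For each $p\in F$, fix $b_p\in B(1/\kappa)$ such that $p$ is a convex combination of $b_p$ and a point of $B(1)\cap L_k$.

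A unit vector $w$ outside $L_k\cup L_k^\perp$ has a unique representation

$$w=v\sin\phi-e\cos\phi,\qquad v\in L_k,\quad e\in L_k^\perp,\quad\|v\|=\|e\|=1,\quad0<\phi<\pi/2.$$

Put $u=v\sin\alpha+e\cos\alpha$. On both of the balls that generate $S$, we have $u'x\le\sin\alpha=u'v$. Thus $u$ is normal to $S$ at $v$. Moreover, $u'w=-\cos(\alpha+\phi)$, and $w'x\le\sin\phi=w'v$ on $B(1)\cap L_k$. Since $v$ is an extreme point of $S$, it belongs to $P$ only if it belongs to $F$. By Lemma 1, therefore, (4) fails as soon as some $w$ satisfies

$$\alpha+\phi<\omega,\qquad v\notin F,\qquad w'b_p\le\sin\phi\quad\forall p\in F. \tag{11}$$

*Part (b).* Put $\beta=\omega-\alpha$ and fix $0<\gamma<\sin\beta$. Choose $k=k(n)$ so that $k/n$ converges to a number in $(\gamma^2,\sin^2\beta)$.

Let $w$ be uniformly distributed on the unit sphere. The quantity $\sin^2\phi$ is the squared norm of the projection of $w$ on $L_k$, so it has mean $k/n$ and variance $O(1/n)$. Hence $\gamma<\sin\phi<\sin\beta$ with probability tending to 1. Since $k\ge2$, we have $v\notin F$ almost surely. For each $p\in F$, the probability that $w'b_p>\gamma$ is at most $\mu_n(\kappa\gamma)$.

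For large $n$, it follows that (11) has a solution whenever $|F|\,\mu_n(\kappa\gamma)\le1/2$. By (F1),

$$\liminf_{n\to\infty}N_1^{1/n}\ge(1-\kappa^2\gamma^2)^{-1/2}.$$

Letting $\gamma\uparrow\sin\beta$ completes the proof of (5).

*Part (c).* Take $k=n-1$, $e=e_n$ and $\phi=\alpha$. There are infinitely many choices of $v$, so we can arrange that $v\notin F$ and that $w\ne\kappa b_p$ for all $p\in F$. Then $w'b_p<1/\kappa=\sin\phi$ for all $p$. A small decrease of $\phi$ now gives (11). Thus $N_1=\infty$.

For the additive statement, put $\bar\rho=1/\sin2\alpha>\rho$ and $\eta=2\delta/(\bar\rho-\rho)$, so that $\bar\rho\eta=\rho\eta+2\delta$. Choose $K$, depending only on $\rho$ and $\bar\rho$, so large that $\tau=K\delta$ satisfies

$$\Bigl(\frac1{\bar\rho\eta}+\frac1\tau\Bigr)^{-1}>\rho\eta+\delta.$$

For small $\delta$, (F3) supplies a $3\sqrt\tau$-separated set $V$ of unit vectors in $L_{n-1}$ whose size is at least a constant times $\delta^{-(n-2)/2}$. If $|F|<|V|$, choose $v$ as in (8), so that $\operatorname{dist}(v,P)\ge\tau$. Both vectors $v\sin\alpha\pm e_n\cos\alpha$ are normal to $S$ at $v$. Lemma 1 with $\psi=2\alpha$ then gives a point $y$ with $U_F(y)>\rho d(y)+\delta$.

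For $\delta$ bounded away from zero, the lower bound follows from $|F|\ge1$. The matching upper bound is the case $E=1$ of Proposition 2, which we prove next.

### 3.3. Upper bounds in Propositions 2 and 3

We approximate the projections of $S$ on a small number of hyperplanes. These sets have dimension at most $n-1$, which accounts for the improved exponent.

**Lemma 2.** *For every integer $m\ge1$ and $0<\varepsilon\le1$, there is a set $F\subset S$ of at most $Cm\varepsilon^{-(n-2)/2}$ points, where $C$ depends only on $n$, with the following property. If $y\in\mathbb R^n$, $x\in S$, and $u$ is a unit normal to $S$ at $x$, then*

$$\operatorname{dist}(x,S\cap Q)\le4\sqrt n\,\varepsilon+\max\Bigl\{0,\ \frac{2n}{m}\|y-x\|-\sqrt n\,u'(y-x)\Bigr\}. \tag{12}$$

**Proof:** Let $\mathcal L$ consist of the hyperplanes

$$\{w\mid w_j=(k/m)w_i\},\qquad i\ne j,\quad k=-m,\dots,m.$$

There are at most $n^2(2m+1)$ of them, and they include the coordinate hyperplanes. For each $L\in\mathcal L$, apply (F2) to the orthogonal projection $\Pi_LS$, and put into $F$ a preimage in $S$ of each resulting point. Then $F$ has the stated size, and

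$$\text{for all }x\in S\text{ and }L\in\mathcal L\text{ there is }p\in P\text{ with }\|\Pi_L(x-p)\|\le\varepsilon. \tag{13}$$

We first show that

$$\operatorname{dist}(x,Q)\le\max\Bigl\{2\varepsilon,\ \frac{2\sqrt n}{m}\|y-x\|-u'(y-x)\Bigr\}. \tag{14}$$

By separation, it suffices to find, for each unit vector $w$, a point $q\in Q$ such that $w'(x-q)$ is at most the right-hand side. Put $\bar w=(w+u)/2$.

Suppose that the segment $[w,\bar w]$ meets some $L\in\mathcal L$ at a point $(1-t)w+tu$, where $0\le t\le1/2$. This vector has norm at most 1. With $p$ as in (13), we get

$$(1-t)\,w'(x-p)+t\,u'(x-p)\le\varepsilon.$$

The second term is nonnegative because $u$ is normal at $x$. Hence $w'(x-p)\le2\varepsilon$, and we take $q=p$.

Suppose instead that the segment meets no hyperplane of $\mathcal L$. Choose $i$ with $|w_i|$ largest. The $i$th coordinate does not vanish on the segment. For $j\ne i$, the ratio of the $j$th coordinate to the $i$th starts in $[-1,1]$ and remains between two consecutive multiples of $1/m$. Therefore

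$$\|w-(w_i/\bar w_i)\bar w\|\le\sqrt n/m.$$

Since $u$ and $w$ are unit vectors, $w-\bar w$ is orthogonal to $\bar w$. Thus $\bar w$ is the point nearest to $w$ on the line spanned by $\bar w$, and

$$\|w-u\|=2\|w-\bar w\|\le2\sqrt n/m.$$

Now $q=y$ works, because $w'(x-y)\le\|w-u\|\|y-x\|-u'(y-x)$. This proves (14).

We next show that

$$\operatorname{dist}(x,S\cap Q)\le R:=\sqrt n\operatorname{dist}(x,Q)+2\sqrt n\,\varepsilon. \tag{15}$$

Let $T=\{z\in S\mid\|z-x\|\le R\}$. If (15) fails, then $T$ and $Q$ are disjoint compact convex sets. Hence there is a halfspace $H=\{z\mid w'z\le b\}$, with $\|w\|=1$, that contains $Q$ and misses $T$. The number $\sigma=w'x-b$ satisfies $0<\sigma\le\operatorname{dist}(x,Q)$.

Choose $i$ with $|w_i|\ge1/\sqrt n$. By (13), there is $p\in P$ with $x-p=te_i+\zeta$ for some scalar $t$ and some $\|\zeta\|\le\varepsilon$. Put $\Delta=w'(x-p)$. Since $p\in H$, we have $\Delta\ge\sigma$. Also $|t|/\sqrt n\le|tw_i|\le\Delta+\varepsilon$, so

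$$\|x-p\|\le\sqrt n\,\Delta+2\sqrt n\,\varepsilon.$$

The point $x+(\sigma/\Delta)(p-x)$ belongs to $S\cap H$, and its distance from $x$ is at most $\sqrt n\,\sigma+2\sqrt n\,\varepsilon\le R$. This contradicts $T\cap H=\emptyset$ and proves (15). Combining (14) and (15) gives (12). □

All costs in Propositions 2 and 3 are 1-Lipschitz. For an optimal solution $x$, we thus have

$$U_F(y)\le f^*+\operatorname{dist}(x,S\cap Q).$$

Applying (F2) to $S$ itself gives the bound $O(\delta^{-(n-1)/2})$ in both propositions. It remains to obtain the other term of each minimum.

In Proposition 2, optimality provides a normal $\xi$ to $S$ at $x$ with $-\xi\in\partial f(x)$. Then $\|\xi\|\le1$ and $\xi'(y-x)\ge f(x)-f(y)=f^*>0$. Hence $u=\xi/\|\xi\|$ satisfies $u'(y-x)\ge f^*$, while $\|y-x\|\le Ef^*$. With

$$m=\lceil2nE/\rho\rceil,\qquad\varepsilon=\delta/(4\sqrt n),$$

the right-hand side of (12) is at most $\delta+(\rho-1)f^*$, as required.

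In Proposition 3, take an optimal $x$ with $\|y-x\|\le D$, and let $u=-\nabla f$. Then $u'(y-x)=f^*-f(y)\ge0$. With

$$m=\lceil4nD/\delta\rceil,\qquad\varepsilon=\delta/(8\sqrt n),$$

the right-hand side of (12) is at most $\delta$.

### 3.4. Lower bounds in Propositions 2 and 3

Put $M=E/\rho$ for Proposition 2 and $M=D/\delta$ for Proposition 3, and let $\tau=12\delta$. We may assume that $6\sqrt\tau\le1$, since otherwise the right-hand sides of (6) and (7) are bounded in terms of $n$. By (F3), there is a $6\sqrt\tau$-separated set $A$ of unit vectors in $\mathbb R^{n-1}$ whose size is at least a constant times $\delta^{-(n-2)/2}$.

*Case $M<60$.* It suffices to show that $|A|$ points are needed. Put $V=A\times\{0\}$. Let $S$ be the convex hull of $V$, the points $\pm e_i/2$ for $i<n$, and the points $\pm he_n$, where $h>0$ is small.

If $|F|<|V|$, choose $v$ as in (8), and put $y=v+3he_n\notin S$. Suppose that $z=(1-\lambda)y+\lambda p\in S$, with $p\in P$ and $0\le\lambda\le1$. The last coordinate gives

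$$h\ge3h(1-\lambda)-h\lambda,$$

so $\lambda\ge1/2$. Consequently $v'(y-z)\ge\tau/2=6\delta$.

For Proposition 2, use the Euclidean norm and take $3h\le\delta/\rho$. Then $\rho f^*+\delta\le2\delta$, whereas $U_F(y)\ge6\delta$. For Proposition 3, use $f(x)=-v'x$ and take $3h\le D$. Then $v$ is optimal, $f(y)=f^*$ and $\|y-v\|\le D$, whereas $U_F(y)\ge f^*+6\delta$.

*Case $M\ge60$.* Put $t=\max\{60/M,\,6\sqrt\tau\}\le1$, and let

$$V=\{(a\cos kt,\ \sin kt)\mid a\in A,\ k=0,1,\dots,\lfloor1/t\rfloor\}.$$

Points with the same $k$ are at least $3\sqrt\tau$ apart, because $\cos kt\ge1/2$. Points with different $k$ are at least $2\sin(t/2)\ge t/2\ge3\sqrt\tau$ apart. Moreover $|V|\ge|A|/t$, which has at least the order claimed in (6) and (7). Let $S$ be the convex hull of $V$ and all the points $\pm e_i/2$.

Suppose that $|F|<|V|$, and choose $v=(a\cos\phi,\sin\phi)\in V$ as in (8). Put

$$e=(-a\sin\phi,\cos\phi),\qquad s=\tan(t/2)\in[t/2,1).$$

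The vector $v+se$ is a positive multiple of $(a\cos(\phi+t/2),\sin(\phi+t/2))$. The latter has inner product at most $\cos(t/2)$ with every generating point of $S$, with equality at $v$. Hence $v+se$ is normal to $S$ at $v$. So is $v$, and therefore so is the unit vector

$$c=\frac{2v+se}{\sqrt{4+s^2}}.$$

Let $y=v-\tau v+(2\tau/s)e$. Then $(v+se)'(y-v)=\tau>0$, so $y\notin S$. Furthermore,

$$c'(y-v)=0,\qquad\|y-v\|\le5\tau/t\le M\delta. \tag{16}$$

Both $y$ and the points of $P$ satisfy $v'(z-v)\le-\tau$, so this inequality holds on $Q$. Adding the inequality $(v+se)'(z-v)\le0$, which holds on $S$, we obtain

$$c'(v-z)\ge\tau/3=4\delta,\qquad\forall z\in S\cap Q. \tag{17}$$

For Proposition 2, take $\nu(x)=\max\{|c'x|,\|x\|/E\}$. By (16), $f^*\le\nu(v-y)\le\delta/\rho$. By (16) and (17), $U_F(y)\ge4\delta>\rho f^*+\delta$.

For Proposition 3, take $f(x)=-c'x$. Then $v$ is optimal, and (16) gives $f(y)=f^*$ and $\|y-v\|\le D$. By (17), $U_F(y)\ge f^*+4\delta$.

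Thus $|V|$ points are needed in both propositions.

### 3.5. Proof of Proposition 4

We may assume that $S$ is not a single point. Translate and scale so that the smallest disc containing $S$ is $B(1)$. By the optimality condition for this disc and Carathéodory's theorem, there is a set $F$ of two or three points of $S$ on the unit circle with $0\in P$.

Let $y\notin S$, let $x$ be its projection on $S$, and put $u=(y-x)/\|y-x\|$. It suffices to show that the line through $x$ and $y$ meets $P$. Indeed, any $p\in P$ on this line satisfies $u'(p-x)\le0$, so that $x\in[y,p]\subset Q$ and $U_F(y)=d(y)$.

Suppose that the line misses $P$, and let $w$ be a unit vector orthogonal to $u$. The numbers $w'(p-x)$, $p\in P$, are nonzero and have a common sign, and the numbers $u'(p-x)$ are nonpositive. Therefore

$$(a-x)'(b-x)>0,\qquad\forall a,b\in P. \tag{18}$$

If $P$ is a diameter, let $a,b$ be its endpoints. If $P$ is a triangle, let $[a,b]$ be a side whose line separates $x$ from $P$. Since $0\in P$, the midpoint $o=(a+b)/2$ satisfies $o'(x-o)\ge0$ in both cases. As $a'b=2\|o\|^2-1$, we get

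$$(a-x)'(b-x)=\|x\|^2-1-2o'(x-o)\le0,$$

which contradicts (18).

Finally, let $S$ be an equilateral triangle, $x$ a vertex, and $u$ the outer unit normal of a side containing $x$. The line through $x$ and $y=x+u$ meets $S$ only at $x$. The equality $U_F(y)=d(y)$ requires $x\in Q$, hence $x\in P$, and hence $x\in F$. All three vertices must therefore be stored. □

## Note

1. We recall the argument of [2, 3] in the inscribed form used here. Take a $\sqrt\varepsilon$-net, of size $O(\varepsilon^{-(k-1)/2})$, on the sphere of radius 2, and project it on the given set. For a unit vector $w$, let $x$ maximize $w'x$ over the set, and choose $t\ge1$ with $\|x+tw\|=2$. Let $q$ be a net point within $\sqrt\varepsilon$ of $x+tw$, and let $p$ be its projection. Since $(q-p)'(x-p)\le0$, we have $t\,w'(x-p)\le\sqrt\varepsilon\,\|x-p\|-\|x-p\|^2\le\varepsilon/4$. This bounds the difference of the support functions, and hence the Hausdorff distance.

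## References

1. D.P. Bertsekas, "A note on error bounds for convex and nonconvex programs," *Computational Optimization and Applications*, vol. 12, pp. 41–51, 1999.
2. E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.
3. R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, pp. 227–236, 1974.
4. O. Gross and S.M. Johnson, "Sequential minimax search for a zero of a convex function," *Math. Comp.*, vol. 13, pp. 44–51, 1959.
5. E. Liang and M. Chen, "Efficient bisection projection to ensure neural-network solution feasibility for optimization over general set," in *Proc. International Conference on Machine Learning*, 2025.
6. O.L. Mangasarian, "Error bounds for nondifferentiable convex inequalities under a strong Slater constraint qualification," *Mathematical Programming*, vol. 83, pp. 187–194, 1998.
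7. Z. Mhammedi, "Efficient projection-free online convex optimization with membership oracle," in *Proc. Conference on Learning Theory*, 2022.
8. J. Renegar, "'Efficient' subgradient methods for general convex optimization," *SIAM J. on Optimization*, vol. 26, pp. 2649–2676, 2016.
9. S.M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. on Control*, vol. 13, pp. 271–273, 1975.
10. C.A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, pp. 157–164, 1963.
11. A.D. Wyner, "Random packings and coverings of the unit n-sphere," *Bell System Technical J.*, vol. 46, pp. 2111–2118, 1967.
12. M. Yi, G. Li, and T.K. Pong, "Error bound for convex inequality systems via error-bound residual functions," arXiv:2612.36997, 2026.
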